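# Exact Ord2Factor Can Turn a Constant Loss into an Almost Quadratic One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm Ord2Factor of Dürrschnabel and Stumme covers part of a formal context with two ordinal factors. It repeatedly restricts the incidence relation to an induced bipartite subgraph of the incompatibility graph. Its authors asked whether one round always suffices if this subgraph has maximum size, which would make the algorithm optimal. We prove lower bounds for this exact version. First, we construct contexts with $n$ objects and $n$ attributes in which two factors cover all but a constant number of incidences, while every run loses $\Omega(n^2/\log^2 n)$ of them. Then, we give contexts in which two factors cover $\Omega(n^2)$ incidences, while every run covers $O(n^{3/2})$. If ties are broken unfavorably, there are such contexts on which only $O(n)$ are covered. Finally, we give contexts on which every run takes $\Omega(n^{1/6})$ rounds.

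## 1 Introduction

Ordinal factor analysis, introduced by Ganter and Glodeanu [7], displays a binary dataset in a plot whose two axes are linear orders of attributes. Everything that can be read from such a plot is true, but some incidences of the data may be missing. The quality of the plot therefore depends on how many incidences its two factors cover.

Dürrschnabel and Stumme [5] showed that maximizing this number is NP-hard and proposed the algorithm Ord2Factor. It uses the fact that two factors cover everything precisely if the incompatibility graph of the data is bipartite. The algorithm deletes incidences until the remaining ones induce a bipartite subgraph. Deletions can create new incompatibilities, so this step may have to be repeated. For the *exact* version, which deletes as few incidences as possible in each round, they knew of no input that needs a second round. Their Open Question 1 asks whether one exists. They also proved that the result is optimal whenever one round suffices.

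A single counterexample would leave open whether the exact algorithm stops after a few rounds with a nearly optimal result. In this work, we show that it need not. Our main result is that, however ties are broken, it can lose $\Omega(n^2/\log^2 n)$ incidences of an $n\times n$ context whose optimal loss is bounded by a constant. Since such a context has at most $n^2$ incidences, this is the worst conceivable behavior up to the logarithmic factors. Further examples show that the algorithm can cover only an $O(n^{-1/2})$ fraction of the optimum, and that it can need polynomially many rounds.

## 2 Related Work

The characterization of unions of two Ferrers relations by a bipartite graph is due to Cogis [1] and to Doignon, Ducamp and Falmagne [2]. For larger numbers of colors, Felsner and Trotter [6] showed that the dimension of an ordered set can far exceed the chromatic number of the analogous graph. These results concern complete covers, while we consider partial covers with two factors.

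The closest earlier result is a context with 18 objects in [5, Sect. 6.2], for which an *inclusion-maximal* induced bipartite subgraph is not two-factorizable. We know of no published example for subgraphs of maximum size, and of no lower bound on the approximation ratio of Ord2Factor. The algorithm DimDraw [3] applies the same loop to ordered sets, and the analogous question is posed there. Our examples are general contexts and do not decide that question. A greedy method that extracts one largest factor at a time is studied in [4].

Section 5 uses a standard first moment argument for random tournaments. It also adapts the classical idea that every tournament can be realized by comparisons between teams, or dice; see Moon and Moser [8].

## 3 Foundations

We write a formal context as $(G,M,I)$ with finite sets $G$ of objects and $M$ of attributes, and with incidences $I\subseteq G\times M$. Its *size* is $\max(|G|,|M|)$. A relation $F\subseteq G\times M$ is a *Ferrers relation* if its rows form a chain under inclusion. An *ordinal factor* is a Ferrers relation contained in $I$. Two ordinal factors $F_1,F_2$ *cover* $F_1\cup F_2$ and *lose* the rest of $I$. The context is *two-factorizable* if some two factors lose nothing.

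Incidences $(g,m)$ and $(g',m')$ are *incompatible* if neither $(g,m')$ nor $(g',m)$ is in $I$. This defines the *incompatibility graph* on the vertex set $I$. A context is two-factorizable if and only if this graph is bipartite [2]. A *transversal* is a set of incidences whose removal from the graph leaves it bipartite.

A *round* of Ord2Factor deletes a transversal of minimum cardinality from $I$ and recomputes the graph. A *run* performs rounds until the graph is bipartite, and returns two factors that cover exactly the remaining incidences. Different runs arise from different choices among minimum transversals. Throughout, we consider this exact version.

We also use *weighted* contexts. An object or attribute $x$ of positive integer weight $w(x)$ stands for $w(x)$ identical copies. A pair $(g,m)$ has weight $w(g)w(m)$, and the weight of a set is the sum over its elements. Copies of two incidences are incompatible if and only if the originals are. The copies of one incidence are thus pairwise non-adjacent and have the same neighbors, so a minimum transversal contains all or none of them. Hence, runs on the expanded context correspond exactly to runs on the weighted context with transversals of minimum weight.

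Adding objects or attributes without incidences changes nothing. In each of our families, consecutive members differ in size by a bounded factor, so we obtain examples of every sufficiently large size.

## 4 A Small Optimal Loss is Not Sufficient

In this section, we construct contexts in which each round comes down to the choice of two linear orders. After each round, some heavy incidences remain that would have to be deleted if either order were kept. It is always cheaper to exchange both orders, and doing so puts even heavier incidences at stake.

### 4.1 Contexts with Four Candidate Transversals

Fix $r\ge1$, let $h=2r+1$, and let $P=\{u_0,\dots,u_h,v_0,\dots,v_h\}$. Let $\le_u$ be the linear order
$$u_0<u_1<v_0<u_2<v_1<\dots<u_h<v_{h-1}<v_h,$$
and let $\le_v$ arise from it by exchanging the letters $u$ and $v$. For $s\ge0$ define
$$U_s=\{u_i\in P\mid i\le s\}\cup\{v_i\in P\mid i<s\},\qquad V_s=\{v_i\in P\mid i\le s\}\cup\{u_i\in P\mid i<s\}.$$
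Then $U_s\cup V_s\subseteq U_{s+1}\cap V_{s+1}$, and $U_s=V_s=P$ for $s>h$.

For $\alpha\in\{u,v\}$, let ${\downarrow_\alpha}R$ be the smallest initial segment of $\le_\alpha$ that contains $R\subseteq P$. We have
$${\downarrow_u}U_s=U_s,\qquad {\downarrow_u}V_s=U_{s+1},\qquad {\downarrow_v}V_s=V_s,\qquad {\downarrow_v}U_s=V_{s+1}.\tag{1}$$
A *rectangle* is a product of two sets from $\{U_s,V_s\mid s\ge0\}$.

For $0\le s\le h$, the sets $D^u_s=U_{s+1}\setminus\{v_s\}$ and $D^v_s=V_{s+1}\setminus\{u_s\}$ are initial segments of $\le_u$ and $\le_v$, respectively. For each of these sets $D$, and for $D=P$, we introduce a new element $\hat D$, called a *guard*. There are $4r+5$ guards.

**Definition 1.** For $Z\subseteq P\times P$, the context $\mathbb K(Z)$ has the elements of $P$ and the guards both as objects and as attributes. Its *non-incidences* are the pairs in $Z$ and the pairs $(x,\hat D)$ and $(\hat D,x)$ with $x\in D$. All other pairs are incidences.

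For $\alpha,\beta\in\{u,v\}$ let
$$Z^{\alpha\beta}=\{(x,y)\mid (x',y)\in Z\text{ for some }x'\ge_\alpha x,\text{ or }(x,y')\in Z\text{ for some }y'\ge_\beta y\}.$$
This operation commutes with unions, and
$$(R\times R')^{\alpha\beta}=({\downarrow_\alpha}R\times R')\cup(R\times{\downarrow_\beta}R').\tag{2}$$

**Lemma 1.** *For all $Z\subseteq P\times P$ and $\alpha,\beta\in\{u,v\}$, the set $Z^{\alpha\beta}\setminus Z$ is a transversal of $\mathbb K(Z)$.*

*Proof.* Color red the pairs in $(P\times P)\setminus Z^{\alpha\beta}$ and all incidences $(x,\hat D^\alpha_s)$ and $(\hat D^\beta_s,y)$ with $x,y\in P$. Color the other remaining incidences blue.

Every pair of guards is an incidence. Thus, two incidences are compatible if one has a guard as its object and the other has a guard as its attribute. Next, let $(x,\hat D)$ and $(x',\hat D')$ with $x,x'\in P$ have the same color. Then $D$ and $D'$ are nested, say $D\subseteq D'$. As $x'\notin D'$, the pair $(x',\hat D)$ is an incidence, so the two are compatible. The same holds with objects and attributes exchanged. This settles all cases in which both incidences involve a guard, and in particular the blue ones.

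Now let $(x,y)\in P\times P$ be red. If it were incompatible with a red incidence $(x',\hat D^\alpha_s)$, we would have $x\in D^\alpha_s$, $x'\notin D^\alpha_s$ and $(x',y)\in Z$. Then $x<_\alpha x'$ and $(x,y)\in Z^{\alpha\beta}$, a contradiction. The incidences $(\hat D^\beta_s,y')$ are treated symmetrically.

Finally, let $(x,y),(x',y')\in P\times P$ be red, with $x\le_\alpha x'$. Then $(x',y)\notin Z$, so they are compatible. ∎

Deleting this transversal results in $\mathbb K(Z^{\alpha\beta})$. This context need not be two-factorizable, because (2) lowers only one coordinate at a time.

We now choose weights. Let $\lambda=100$ and, both for objects and for attributes,
$$w(u_s)=\lambda^{3\lceil s/2\rceil},\qquad w(v_s)=\lambda^{3\lceil s/2\rceil+1}.$$
Every guard has weight $L=\lambda^5w(P)$. Summing geometric series gives, for all $a\ge0$,
$$w(U_{2a}),\,w(V_{2a})\le3\lambda^{3a+1},\qquad w(U_{2a+1})\le3\lambda^{3a+3},\qquad w(V_{2a+1})\le3\lambda^{3a+4}.\tag{3}$$

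**Lemma 2.** *Let $Z$ be a union of rectangles. With these weights, every minimum transversal of $\mathbb K(Z)$ is one of the four sets $Z^{\alpha\beta}\setminus Z$.*

*Proof.* Let $S$ be a minimum transversal, and fix a proper two-coloring of the other incidences. By Lemma 1 we have $w(S)\le w(P)^2<L^2$, so $(\hat P,\hat P)\notin S$. This incidence is incompatible with every incidence in $P\times P$. Hence, all remaining incidences in $P\times P$ have the same color, say red.

Consider the incidences $e_s=(v_s,\hat D^u_s)$ and $f_s=(u_s,\hat D^v_s)$ for $0\le s\le h$. If $|s-s'|\le1$, then $v_s\in D^v_{s'}$ and $u_{s'}\in D^u_s$, so $e_s$ and $f_{s'}$ are incompatible. Let $i$ be the largest index for which $S$ contains $e_i$ or $f_i$, and let $i=-1$ if there is none. All $e_s$ with $s>i$ have one color, and all $f_s$ with $s>i$ have the other. Put $\alpha=u$ if these $e_s$ are red, and $\alpha=v$ if these $f_s$ are red. For $i=h$ choose $\alpha$ arbitrarily. Define $j$ and $\beta$ in the same way from the incidences $(\hat D^u_s,v_s)$ and $(\hat D^v_s,u_s)$.

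Let $R\times R'\subseteq Z$ be a rectangle, and let $(x,y)\in{\downarrow_\alpha}R\times R'$ lie outside $Z\cup S$. Suppose that $\alpha=u$. By (1), we have $R=V_s$ for some $s\le h$, and $x\in U_{s+1}\setminus V_s\subseteq D^u_s$. As $(v_s,y)\in Z$, the red incidence $(x,y)$ is incompatible with $e_s$. Therefore $0\le s\le i$ and $x\in U_{i+1}$. For $\alpha=v$ we likewise get $i\ge0$ and $x\in V_{i+1}$.

So no such pair $(x,y)$ exists if $i=-1$. If $i\ge0$, then by (3) all such pairs together weigh at most
$$3\lambda^4w(u_i)\,w(P)<w(u_i)L\le\min\{w(e_i),w(f_i)\}.$$
The symmetric statement holds for $j$ and the pairs in $R\times{\downarrow_\beta}R'$.

By (2), these two kinds of pairs are all the elements of $Z^{\alpha\beta}\setminus Z$ outside $S$. If $i\ge0$ or $j\ge0$, they weigh less than the incidences with a guard in $S$. The transversal $Z^{\alpha\beta}\setminus Z$ would then be lighter than $S$. Hence $i=j=-1$ and $Z^{\alpha\beta}\setminus Z\subseteq S$, and minimality gives equality. ∎

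### 4.2 Every Run Alternates

For $k\ge0$ define the following sets, where each union ranges over all $a,b\ge0$ with $a+b=k$:
$$A_k=\bigcup V_{2a}\times V_{2b},\qquad A'_k=\bigcup\,(U_{2a+1}\times V_{2b})\cup(V_{2a}\times U_{2b+1}),$$
$$B_k=\bigcup U_{2a}\times U_{2b},\qquad B'_k=\bigcup\,(V_{2a+1}\times U_{2b})\cup(U_{2a}\times V_{2b+1}).$$
By (1) and (2), we have $A_k^{uu}=A'_k$ and $(A'_k)^{vv}=A_{k+1}$, as well as $B_k^{vv}=B'_k$ and $(B'_k)^{uu}=B_{k+1}$. Hence, the sets
$$Z_{2k}=A'_k\cup B_k,\qquad Z_{2k+1}=A_{k+1}\cup B'_k$$
satisfy $Z_{t+1}=Z_t^{vv}$ for even $t$ and $Z_{t+1}=Z_t^{uu}$ for odd $t$. We call this choice of $(\alpha,\beta)$ the *alternating* one at time $t$.

The other choices are made expensive by the following pairs. For $0\le k\le2r$ let
$$C_{2k}=\{(u_{2a+1},u_{2b+1})\},\qquad C_{2k+1}=\{(v_{2a+1},v_{2b+1})\},$$
where $a,b\in\{0,\dots,r\}$ and $a+b=k$. Both sets have $N_k=\min(k,2r-k)+1$ elements.

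**Lemma 3.** *Let $0\le t\le4r+1$. Then $C_t\subseteq Z_t^{\alpha\beta}$ for each of the three non-alternating choices, and $C_t\subseteq Z_{t+2}\setminus Z_{t+1}$. Moreover, $Z_t\subsetneq Z_{t+1}$.*

*Proof.* Let $t=2k$ and $(u_{2a+1},u_{2b+1})\in C_t$. The set $A'_k$ contains $(v_{2a},u_{2b+1})$ and $(u_{2a+1},v_{2b})$. As $u_{s+1}<_uv_s$, we get $C_t\subseteq Z_t^{\alpha\beta}$ whenever $\alpha=u$ or $\beta=u$. In particular, $C_t\subseteq Z_t^{uu}\subseteq Z_{t+1}^{uu}=Z_{t+2}$.

The sides of the rectangles of $Z_{t+1}$ have the forms $U_{2c}$, $V_{2c}$ and $V_{2c+1}$. Such a side contains $u_{2a+1}$ only if $c\ge a+1$. A rectangle meeting $C_t$ would thus need parameters with sum at least $k+2$, whereas in $Z_{t+1}$ the sum is at most $k+1$.

For $t=2k+1$ the same arguments apply with $u$ and $v$ exchanged and with $B'_k$ in place of $A'_k$. Finally, $Z_{t+1}\setminus Z_t$ contains $C_{t-1}$ if $t\ge1$, and it contains $(v_1,u_0)$ if $t=0$. ∎

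**Lemma 4.** *For $0\le t\le4r+1$ it holds that $w(Z_{t+1})<w(C_t)$.*

*Proof.* Let $k=\lfloor t/2\rfloor$. The set $Z_{t+1}$ is the union of three families of rectangles. Each family is indexed by the pairs $(a,b)$ with a fixed sum $\ell\in\{k,k+1\}$.

If $a\ge r+2$, the first side equals $P$ both for $a$ and for $a-1$. The rectangle for $(a,b)$ is then contained in the one for $(a-1,b+1)$. By symmetry, and as $\ell\le2r+1$, the pairs with $a,b\le r+1$ suffice. Their number is
$$\min(\ell,2r+2-\ell)+1\le N_k+2\le3N_k.$$
So $Z_{t+1}$ is a union of at most $9N_k$ of these rectangles.

By (3), each of them weighs at most $9\lambda^{3k+5}$ if $t=2k$, and at most $9\lambda^{3k+7}$ if $t=2k+1$. On the other hand, $w(C_{2k})=N_k\lambda^{3k+6}$ and $w(C_{2k+1})=N_k\lambda^{3k+8}$. The claim follows from $81<\lambda$. ∎

We can now prove the main result.

**Theorem 1.** *There is a constant $c$ such that for all sufficiently large $n$ there is a context of size $n$ with the following properties. Some two ordinal factors lose at most $c$ incidences. Every run of exact Ord2Factor takes $\Omega(\log n)$ rounds and loses $\Omega(n^2/\log^2n)$ incidences.*

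*Proof.* Take the expansion of the weighted context $\mathbb K(Z_0)$. Its size is
$$n=w(P)+(4r+5)L=\Theta(r\lambda^{3r}),$$
so $r=\Theta(\log n)$.

We have $Z_0\subseteq U_1\times U_1=(U_1\times U_1)^{uu}$. By Lemma 1, the empty set is a transversal of $\mathbb K(U_1\times U_1)$, so this context is two-factorizable. Its two factors are factors of $\mathbb K(Z_0)$ and lose at most $c=w(U_1)^2=(1+\lambda+\lambda^3)^2$ incidences.

Let $0\le t\le4r+1$. By Lemma 3, each non-alternating choice gives a transversal of $\mathbb K(Z_t)$ that contains $C_t$. By Lemma 4, it is heavier than $Z_{t+1}\setminus Z_t$. By Lemmas 1 and 2, the non-empty set $Z_{t+1}\setminus Z_t$ is therefore the unique minimum transversal.

So every run passes through $\mathbb K(Z_1),\dots,\mathbb K(Z_{4r+2})$. In the last of these rounds it deletes $C_{4r}=\{(u_h,u_h)\}$, which has weight $\lambda^{6r+6}=\Theta(n^2/r^2)$. ∎

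In particular, the context asked for in [5, Open Question 1] exists. Moreover, no function of the optimal loss bounds the loss of the algorithm or its number of rounds.

## 5 Ord2Factor Can Cover Very Little

The loss in Theorem 1 is measured against the optimal loss. One could still hope that the algorithm always covers a constant fraction of what the best two factors cover, as even one largest factor covers half of that. We now show that this fails as well.

### 5.1 Unfavorable Ties

Let $[p]=\{1,\dots,p\}$ with $p\ge2$. A *tournament* is an irreflexive relation $T\subseteq[p]\times[p]$ that contains exactly one of $(i,j)$ and $(j,i)$ for all $i\ne j$.

**Lemma 5.** *There is a tournament $T$ on $[p]$ such that every Ferrers relation contained in $T$ has fewer than $27p$ elements.*

*Proof.* Choose $T$ uniformly at random. Let $1\le a\le b\le p$ with $b\ge2ep\,2^{-a/2}$. The expected number of products $A\times B\subseteq T$ with $|A|=a$ and $|B|=b$ is at most
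$$\binom pa\binom pb2^{-ab}\le(ep/b)^{2b}\,2^{-ab}\le4^{-b}.$$
The same bound holds for $B\times A$. As $2\sum_{b\ge1}b\,4^{-b}=8/9<1$, some $T$ contains no such product for any such $a$ and $b$.

Sort the rows and columns of a Ferrers relation in this $T$ by decreasing length. An element in position $(a,b)$ then spans a product with $a$ rows and $b$ columns. Hence $\max(a,b)<2ep\,2^{-\min(a,b)/2}$. The number of such positions is at most $2\sum_{a\ge1}2ep\,2^{-a/2}<27p$. ∎

We fix this tournament for the rest of the section.

**Proposition 1.** *There is a context of size $2p$ in which two ordinal factors cover $p(p-1)$ incidences, while some run of exact Ord2Factor covers fewer than $54p$.*

*Proof.* Take two copies of the contranominal scale $([p],[p],\ne)$ with no incidences between them. The relations $<$ and $>$ in one copy cover $p(p-1)$ incidences.

Incidences from different copies are incompatible. Within a copy, $(i,j)$ is incompatible only with $(j,i)$. An induced bipartite subgraph either lies in one copy or uses only one color in each copy. In both cases it has at most $p(p-1)$ vertices. Hence, the first round may keep exactly $T$ in both copies. A Ferrers relation in the result lies in one copy, so Lemma 5 applies. ∎

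This is the largest damage that one round can do, up to a constant factor. Indeed, a round keeps at least as many incidences as any two factors cover. In a context of size $n$, some row contains a $1/n$ fraction of those kept, and a row is a Ferrers relation.

### 5.2 Forcing the Tournament

We now remove the ties. In each of two halves, one color has to choose a tournament. The other color covers a few additional pairs, which make $T$ the only best choice.

Let $W=10p$. In a *half*, every object and attribute has a *rank*, and some also have a *label*. We call $2p+\frac12$ the *top rank*. A half consists of the following.

- For each $i\in[p]$, there are $W$ objects with label $i$. Two of them have the ranks $i$ and $2p+1-i$. The others have rank $0$ and are called *ordinary*.
- For each $j\in[p]$, there are $W$ attributes with label $j$. For each $\rho\in[2p]$, one of them has rank $\rho-\frac12$ if $\rho\le p$ and $(j,\rho)\in T$, and rank $\rho+\frac12$ otherwise. The other $W-2p$ have top rank.
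- There are $4p$ attributes with label $0$ and top rank.
- For each $\rho\in[2p]$, there are $p$ unlabeled attributes of rank $\rho$.
- For each $\gamma\in\{\frac12,\frac32,\dots,2p+\frac12\}$, there are $\lfloor n_\gamma/p\rfloor+1$ unlabeled objects of rank $\gamma$. Here $n_\gamma$ is the number of labeled attributes of rank $\gamma$ in the half.

The context $\mathbb L_p$ consists of two halves, numbered 1 and 2. A pair $(g,m)$ within a half is a *free* incidence if $g$ has larger rank than $m$. It is also an incidence if $g$ and $m$ are both labeled and their labels differ. In addition, there is a *cross* incidence between every object of positive rank and every labeled attribute of the other half. There are no other incidences. The size of $\mathbb L_p$ is $\Theta(p^2)$, and only $O(p)$ objects have positive rank.

For distinct $i,j\in[p]$, the *block* $(i,j)$ of a half consists of its $W^2$ incidences with object label $i$ and attribute label $j$. A pair in a block is *bound* if it is not free. It is *major* if its object is ordinary and its attribute has top rank. Every block has at least $(W-2)(W-2p)\ge0.72\,W^2$ major pairs.

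The block $(i,j)$ contains $(i-1)+(2p-i)$ free pairs if $(i,j)\in T$, and one more if $(j,i)\in T$. So its number of bound pairs is
$$W^2-2p+1\ \text{ if }(i,j)\in T,\qquad W^2-2p\ \text{ otherwise.}\tag{4}$$
Let $E$ be the set of all incidences of $\mathbb L_p$ that are not bound pairs. Let $J$ consist of $E$ and, in both halves, the bound pairs of all blocks $(i,j)\in T$.

**Lemma 6.** *The set $J$ is the unique largest set of incidences of $\mathbb L_p$ that induces a bipartite subgraph.*

*Proof.* For $c\in\{1,2\}$, give color $c$ to two kinds of incidences: the non-free elements of $J$ within half $c$, and the free and cross incidences whose object lies in half $3-c$.

Two incompatible incidences of the first kind would have labels $(i,j)$ and $(j,i)$. This is impossible, as $T$ is a tournament and no object has label $0$. The incidences of the second kind form a Ferrers relation, since their rows grow with the rank. Finally, the object of an incidence of the second kind has positive rank, so it is incident with the attribute of every incidence of the first kind. Thus, $J$ induces a bipartite subgraph. By (4), it omits fewer than $p(p-1)W^2$ incidences.

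Now let $J^*$ induce a bipartite subgraph with $|J^*|\ge|J|$, and fix a proper coloring of it with the colors 1 and 2.

*Step 1: colors of the halves.* The *core* of a half consists of the incidences of its ordinary objects. It has
$$p(W-2)\big((p-1)W+4p\big)>p(p-1)W^2$$
elements, so $J^*$ meets both cores. Incidences from different cores are incompatible. We may therefore assume that all elements of $J^*$ in the core of half $c$ have color $c$.

*Step 2: major pairs.* Core incidences in the blocks $(i,j)$ and $(j,i)$ of one half are incompatible. By Step 1, $J^*$ thus omits at least $\binom p2(W-2)W\ge0.45\,p(p-1)W^2$ incidences in each half. If it contained no major pair of some half, it would omit at least $0.72\,p(p-1)W^2$ incidences there, and more than $p(p-1)W^2$ in total. Hence, $J^*$ contains a major pair of each half.

*Step 3: bound pairs of the other color.* An incidence between an unlabeled object and an unlabeled attribute of half $c$ is incompatible with every major pair of that half. If it lies in $J^*$, it therefore has color $3-c$.

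Call a bound pair of half $c$ *stray* if it lies in $J^*$ and has color $3-c$. By Step 1, its object has a rank $\rho\in[2p]$. Its attribute has a rank $\gamma>\rho$. The unlabeled objects of rank $\gamma$ and the unlabeled attributes of rank $\rho$ in this half form more than $n_\gamma$ free incidences. All of these are incompatible with the stray pair, so none lies in $J^*$. Only one labeled object of the half has rank $\rho$, so at most $n_\gamma$ of its stray pairs have the ranks $(\rho,\gamma)$.

Summing over both halves and all $(\rho,\gamma)$ gives
$$|J^*\cap E|+\#\{\text{stray pairs}\}\le|E|,$$
with equality only if there is no stray pair and $E\subseteq J^*$.

*Step 4: the remaining bound pairs.* Let $(i,j)\in T$, and count the bound pairs of color $c$ in the blocks $(i,j)$ and $(j,i)$ of half $c$. If none of them is major, there are at most $0.56\,W^2<W^2-2p$. Otherwise, they all lie in one block, because a major pair is incompatible with the entire opposite block. By (4), their number is at most $W^2-2p+1$. Equality holds only if they are exactly the bound pairs of the block $(i,j)$.

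Steps 3 and 4 give $|J^*|\le|J|$, with equality only for $J^*=J$. ∎

**Theorem 2.** *For all sufficiently large $n$ there is a context of size $n$ in which two ordinal factors cover $\Omega(n^2)$ incidences, while every run of exact Ord2Factor covers $O(n^{3/2})$.*

*Proof.* Take $\mathbb L_p$, so that $n=\Theta(p^2)$. In one half, the blocks with $i<j$ form an ordinal factor, and so do the blocks with $i>j$. Together they cover $p(p-1)W^2=\Theta(p^4)$ incidences.

By Lemma 6, every run returns two Ferrers relations contained in $J$. Let $F$ be one of them. Only $O(p^3)$ incidences have an object of positive rank or an attribute with label $0$. Every other incidence joins an ordinary object to an attribute of the same half with a label in $[p]$.

Restrict $F$ to these objects and attributes in one half, and replace each pair by its pair of labels. The result is contained in $T$. It is a Ferrers relation, since each of its rows is the image of a row of the restriction. By Lemma 5, the restriction has fewer than $27pW^2$ elements. Thus $|F|=O(p^3)$. ∎

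## 6 Runtime Discussion

Each round calls an exact solver for the induced bipartite subgraph problem. Theorem 1 shows that the number of calls is unbounded. With different weights, the same construction forces polynomially many. Here, we no longer claim that the optimal loss is constant.

**Theorem 3.** *For all sufficiently large $n$ there is a context of size $n$ on which every run of exact Ord2Factor takes $\Omega(n^{1/6})$ rounds.*

*Proof.* Let $r\ge2$ and start from $\mathbb K(Z_4)$ with the following weights.

- For $1\le k\le r$, the attribute $u_{2k+1}$ has weight $10k$, and the object $v_{2k+1}$ has weight $10k+6$.
- The object $u_1$ and the attribute $v_1$ have weight $N$.
- All other objects and attributes in $P$ have weight 1.
- Every guard has weight $(10r+6)N$.

We choose $N=\Theta(r^4)$ larger than the total weight of the pairs of $P\times P$ outside row $u_1$ and column $v_1$. The size of the context is then $\Theta(r^6)$.

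Let $k\ge2$. By the definitions in Section 4.2, row $u_1$ equals $V_{2k}$ in both $Z_{2k}$ and $Z_{2k+1}$. Column $v_1$ equals $U_{2k-1}$ in $Z_{2k}$, and $U_{2k}\cup V_{2k}$ in $Z_{2k+1}$.

Now let $2\le k\le r$. The set $Z_{2k+1}\setminus Z_{2k}$ misses row $u_1$ and meets column $v_1$ in the objects $v_{2k-1},u_{2k},v_{2k}$. It weighs less than $(10k-1)N$, while $(u_1,u_{2k+1})\in C_{2k}$ weighs $10kN$.

The set $Z_{2k+2}\setminus Z_{2k+1}$ meets row $u_1$ at most in the attributes $u_{2k},u_{2k+1},v_{2k+1},v_{2k+2}$, and column $v_1$ in the object $u_{2k+1}$. It weighs less than $(10k+5)N$, while $(v_{2k+1},v_1)\in C_{2k+1}$ weighs $(10k+6)N$.

So for $4\le t\le2r+1$, the transversal $Z_{t+1}\setminus Z_t$ is lighter than $C_t$ and lighter than every incidence with a guard. A minimum transversal thus contains no incidence with a guard. The proof of Lemma 2 used the weights only to obtain $(\hat P,\hat P)\notin S$ and $i=j=-1$, so its conclusion holds here. Lemma 3 does not depend on the weights. Hence, the non-empty set $Z_{t+1}\setminus Z_t$ is again the unique minimum transversal, and every run takes at least $2r-2$ rounds. ∎

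## 7 Conclusion

We investigated Ord2Factor under the assumption that each round is solved exactly. Even then, a constant optimal loss can grow to $\Omega(n^2/\log^2n)$. On other inputs, the algorithm covers only an $O(n^{-1/2})$ fraction of the optimum, or takes $\Omega(n^{1/6})$ rounds. These three bounds hold for every run, so no rule for breaking ties avoids them. The examples are synthetic and the constant in Theorem 1 is about $10^{12}$, so they are consistent with the good behavior observed in [5].

Two questions remain. We do not know whether the logarithmic factors in Theorem 1 can be removed. We also do not know whether every run covers $\Omega(\sqrt K)$ incidences whenever two factors cover $K$. By Proposition 1, no guarantee of larger order is possible.

## References

1. Cogis, O.: On the Ferrers dimension of a digraph. Discrete Mathematics 38, 47–52 (1982)
2. Doignon, J.-P., Ducamp, A., Falmagne, J.-C.: On realizable biorders and the biorder dimension of a relation. Journal of Mathematical Psychology 28, 73–109 (1984)
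3. Dürrschnabel, D., Hanika, T., Stumme, G.: Drawing order diagrams through two-dimension extension. arXiv:1906.06208 (2019)
4. Dürrschnabel, D., Stumme, G.: Greedy discovery of ordinal factors. arXiv:2302.11554 (2023)
5. Dürrschnabel, D., Stumme, G.: Maximal ordinal two-factorizations. arXiv:2304.03338 (2023)
6. Felsner, S., Trotter, W.T.: Dimension, graph and hypergraph coloring. Order 17, 167–177 (2000)
7. Ganter, B., Glodeanu, C.V.: Ordinal factor analysis. In: ICFCA 2012. LNCS, vol. 7278, pp. 128–139. Springer (2012)
8. Moon, J.W., Moser, L.: Generating oriented graphs by means of team comparisons. Pacific Journal of Mathematics 21, 531–535 (1967)
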